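# AN EXACT CONDITION ON THE CONSTANTS FOR A DAMPED ITERATIVE SCHEME FOR A SYSTEM OF QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system of two quasi variational inequalities in a Hilbert space. The operators are Lipschitzian, and relaxed cocoercive in the first variable. The projections onto the constraint sets are uniformly Lipschitzian in the unknowns. We give a three-dimensional condition on the constants under which the system has exactly one solution and the projection scheme of Noor and Huang converges to it, provided that its relaxation parameters satisfy $\sum a_n=\infty$, $b_n\to1$, and $a_n$ is eventually small enough. In dimension at least four the condition cannot be weakened: if it fails, some system with the same constants has two solutions and another has none. Under an explicit inequality, still weaker than the hypotheses of Noor and Huang, $a_n$ need not be small.

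*Mathematics subject classification (2020):* 49J40, 47J20, 47J25.

*Key words and phrases:* system of quasi variational inequalities, projection method, relaxed cocoercive mappings, necessary and sufficient condition.

## 1. Introduction

In a quasi variational inequality the constraint set moves with the unknown, and projection methods require a bound on this motion. The usual measure is a Lipschitz constant $\nu$ of the projection with respect to the point defining the set. For one inequality with a $\sigma$-strongly monotone, $\mu$-Lipschitzian operator, Noor and Oettli [12] proved unique solvability when $\nu+\sqrt{1-\sigma^2/\mu^2}<1$. The same condition underlies later projection methods, see [9,17]. Nesterov and Scrimali [10] relaxed it to $\nu<\sigma/\mu$, and Wachsmuth [16] showed that their bound is sharp. A recent method based on a sequence of variational inequalities is given in [6].

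Systems of two variational inequalities with relaxed cocoercive operators on a fixed set were treated by Verma [15] and by Huang and Noor [5]. Noor and Huang [11, Theorem 3.1] allowed the set to move. Assuming that a solution exists, they proved convergence of a two-step scheme when $q_1+\nu<1$ and $q_2+\nu<1$, where $q_i$ is the Lipschitz bound (4) below for the $i$-th forward step. Their hypotheses, as used in their proof, force the data to be independent of the second variable. Benhadid [1] criticized this use of Lipschitz continuity in the literature on systems, and corrected results for variational inequalities appear in [2].

In this paper we determine exactly which constants guarantee unique solvability of the system, allowing dependence on both variables. We show that the scheme of [11], sufficiently damped, converges for all such constants (Theorem 3.1). For all other constants, both existence and uniqueness can fail in every Hilbert space of dimension at least four (Theorem 3.2). For the data of [11], no extra damping is needed if

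$$(q_1^2+\nu^2)(q_2^2+\nu^2)<1 .$$

This inequality is itself the exact condition when the two inequalities have equal constants, and also when the steps minimize $q_1$ and $q_2$ (Theorem 3.3). In general the exact condition is weaker, and the undamped scheme may diverge under it.

## 2. Basic Results

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. For a closed convex set $C$, we write $P_C$ for the projection and $N_C(z)$ for the normal cone at $z\in C$. Thus $z=P_Cw$ if and only if $w-z\in N_C(z)$. We put

$$\delta(C,C')=\sup_{w\in H}\|P_Cw-P_{C'}w\|.$$

For $i=1,2$, let $\rho_i>0$, let $T_i:K\times K\to H$, and let $K_i(u,v)\subset K$ be nonempty, closed and convex for $u,v\in K$. We seek $x^*\in K_1(y^*,x^*)$ and $y^*\in K_2(x^*,y^*)$ such that

$$\langle\rho_1T_1(y^*,x^*)+x^*-y^*,\,x-x^*\rangle\ge0\quad\forall x\in K_1(y^*,x^*),\tag{1}$$

$$\langle\rho_2T_2(x^*,y^*)+y^*-x^*,\,x-y^*\rangle\ge0\quad\forall x\in K_2(x^*,y^*).\tag{2}$$

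The system of [11] has $K_1=K_2$. Set

$$G_i(u,v)=v-u+\rho_iT_i(u,v),\qquad F_i(u,v)=P_{K_i(u,v)}[v-G_i(u,v)].$$

Then (1)–(2) is equivalent to $x^*=F_1(y^*,x^*)$, $y^*=F_2(x^*,y^*)$.

DEFINITION 2.1. A mapping $T:K\to H$ is *relaxed $(\gamma,r)$-cocoercive*, where $\gamma\ge0$ and $r>0$, if

$$\langle Tu-Tu',u-u'\rangle\ge-\gamma\|Tu-Tu'\|^2+r\|u-u'\|^2\quad\forall u,u'\in K.$$

ASSUMPTION 2.1. *For $i=1,2$ and all $u,v,u',v'\in K$:*

1. *$T_i(\cdot,v)$ is relaxed $(\gamma_i,r_i)$-cocoercive and $\mu_i$-Lipschitzian;*
2. *$T_i(u,\cdot)$ is $\lambda_i$-Lipschitzian;*
3. *$\delta(K_i(u,v),K_i(u',v'))\le\nu_i\|u-u'\|+\kappa_i\|v-v'\|$.*

By *the constants* we mean $\rho_i,r_i,\mu_i>0$ and $\gamma_i,\lambda_i,\nu_i,\kappa_i\ge0$. We always suppose $r_i-\gamma_i\mu_i^2\le\mu_i$, which is automatic if $K$ has two points. In [11], $\lambda_i=\kappa_i=0$ and $\nu_i=\nu$. Define

$$\sigma_i=\max\{r_i-\gamma_i\mu_i^2,\,-\mu_i\},\tag{3}$$

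$$q_i=\sqrt{1-2\rho_i\sigma_i+\rho_i^2\mu_i^2},\qquad\theta_i=\sqrt{q_i^2+\nu_i^2},\qquad\varepsilon_i=\sqrt{\rho_i^2\lambda_i^2+\kappa_i^2}.\tag{4}$$

For $u,v$ in any real Hilbert space, let $d_i(u,v)=\nu_i\|u\|+\kappa_i\|v\|$ and

$$\mathcal G_i(u,v)=\{v-u+\rho_i(\xi+\zeta):\ \|\xi\|\le\mu_i\|u\|,\ \langle\xi,u\rangle\ge\sigma_i\|u\|^2,\ \|\zeta\|\le\lambda_i\|v\|\}.$$

Changing one variable at a time, we obtain from Assumption 2.1

$$G_i(u,v)-G_i(u',v')\in\mathcal G_i(u-u',v-v').\tag{5}$$

Every $g\in\mathcal G_i(u,v)$ satisfies $\|v-g\|\le q_i\|u\|+\rho_i\lambda_i\|v\|$. Hence, by the triangle inequality in $\mathbb R^2$,

$$\big(\|v-g\|^2+d_i(u,v)^2\big)^{1/2}\le\theta_i\|u\|+\varepsilon_i\|v\|.\tag{6}$$

DEFINITION 2.2. A pair $(u,v)$ is *$i$-admissible* if $\langle g,v\rangle\le d_i(u,v)\|g\|$ for some $g\in\mathcal G_i(u,v)$. Equivalently, there are $g$ and $p$ with

$$g\in\mathcal G_i(u,v),\qquad\|p-v\|\le d_i(u,v),\qquad\langle g,p\rangle\le0.\tag{7}$$

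The constants satisfy *condition* (C) if $x=y=0$ are the only vectors of $\mathbb R^3$ for which $(y,x)$ is 1-admissible and $(x,y)$ is 2-admissible.

Every pair $(u,0)$ is admissible. If $\langle g,v\rangle\le d\|g\|$, then $\|v\|^2\le\|v-g\|^2+d^2$. So (6) gives

$$\|v\|\le\theta_i\|u\|+\varepsilon_i\|v\|\quad\text{for every $i$-admissible }(u,v).\tag{8}$$

REMARK 2.1. Projecting $\xi$ and $\zeta$ onto the span of $u,v,p$ preserves (7). Therefore, if $(u,v)$ is admissible in some Hilbert space, so is every pair in $\mathbb R^3$ with the same norms and inner product. In particular, (C) carries over from $\mathbb R^3$ to every Hilbert space.

We may also write $p=v-m-m'$ with $\|m\|\le\nu_i\|u\|$ and $\|m'\|\le\kappa_i\|v\|$. After squaring the norm bounds, all requirements are linear in the Gram matrix of $x,y,\xi_i,\zeta_i,m_i,m_i'$. Thus the failure of (C), normalized by $\|x\|^2+\|y\|^2=1$, is a semidefinite feasibility problem of order ten. Gram matrices are used in this way in [13].

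LEMMA 2.1. *Let $C,C'$ be nonempty closed convex sets with $\delta(C,C')\le d<\infty$, and let $w\in N_C(z)$.*

(a) *There is $v\in C'$ with $w\in N_{C'}(v)$ and $\|v-z\|\le d$.*

(b) *If $w'\in N_{C'}(z')$, then $\langle w-w',z-z'\rangle\ge-d\|w-w'\|$.*

(c) *$\|P_Ch-P_{C'}h'\|^2\le\|h-h'\|^2+d^2$ for all $h,h'\in H$.*

*Proof.* Put $v_k=P_{C'}(z+kw)$. Since $P_C(z+kw)=z$, we have $\|v_k-z\|\le d$. For $c\in C'$,

$$\langle w,c-v_k\rangle\le k^{-1}\langle v_k-z,c-v_k\rangle\to0 .$$

So any weak cluster point $v$ of $\{v_k\}$ satisfies (a). Monotonicity of $N_{C'}$ gives $\langle w-w',v-z'\rangle\ge0$, and (b) follows. For (c), take $z=P_Ch$, $z'=P_{C'}h'$, $w=h-z$, $w'=h'-z'$. By (b),

$$\|h-h'\|^2\ge\|z-z'\|^2-2d\|w-w'\|+\|w-w'\|^2\ge\|z-z'\|^2-d^2.\qquad\square$$

From (5), (6) and Lemma 2.1(c),

$$\|F_i(u,v)-F_i(u',v')\|\le\theta_i\|u-u'\|+\varepsilon_i\|v-v'\|.\tag{9}$$

LEMMA 2.2. *Let $a_n\in[0,1]$, $\sum a_n=\infty$ and $0\le e_n\to0$. Let $\alpha_1,\alpha_2\in(0,1]$ and $\pi_1,\pi_2\ge0$ satisfy $\pi_1\pi_2<\alpha_1\alpha_2$. Suppose that $V_n,s_n\ge0$ and, for all large $n$,*

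$$V_{n+1}\le(1-\alpha_1a_n)V_n+\pi_1a_ns_n,\qquad s_{n+1}\le(1-\alpha_2)s_n+\pi_2\max\{V_n,V_{n+1}\}+e_n.$$

*Then $V_n,s_n\to0$. The decay is geometric if $\inf a_n>0$ and $e_n\equiv0$.*

*Proof.* Choose $k>0$ with $\pi_1k<\alpha_1$ and $\pi_2/k<\alpha_2$, and put $W_n=\max\{V_n,s_n/k\}$. For large $n$,

$$V_{n+1}\le[1-(\alpha_1-\pi_1k)a_n]W_n,\qquad s_{n+1}/k\le(1-\alpha_2+\pi_2/k)W_n+e_n/k .$$

This proves the last assertion, and shows in general that $\{W_n\}$ is bounded. Let $\bar V,\bar s$ be the upper limits of $V_n,s_n$. As $\sum a_n=\infty$, the first hypothesis gives $\alpha_1\bar V\le\pi_1\bar s$. The second gives $\alpha_2\bar s\le\pi_2\bar V$. Hence $\bar V=\bar s=0$. $\square$

The next lemma turns (C) into a uniform estimate. Obtaining convexity from orthogonal sums and then separating is the idea behind the lossless S-procedure, cf. [8].

LEMMA 2.3. *Let* (C) *hold. Then $\varepsilon_2<1$, and there are $\beta\in(0,2)$ and $\omega\in(0,1)$, depending only on the constants, such that*

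$$\|x-\beta g\|^2+d_1(y,x)^2\le(1-\omega)\|x\|^2\tag{10}$$

*whenever $(x,y)$ is a 2-admissible pair in a Hilbert space and $g\in\mathcal G_1(y,x)$.*

*Proof.* Suppose $\varepsilon_2\ge1$. Take orthogonal $p,m\in\mathbb R^3$ with $\|p\|=\rho_2\lambda_2/\varepsilon_2$ and $\|m\|=\kappa_2/\varepsilon_2$. Then $y=p+m$ is a unit vector and $m=y-p\in\mathcal G_2(0,y)$. By (7), $(0,y)$ is 2-admissible. Since $(y,0)$ is 1-admissible, this contradicts (C). So $\varepsilon_2<1$.

By (8), a 2-admissible pair satisfies $\|y\|\le\theta_2\|x\|/(1-\varepsilon_2)$. This settles (10) for $x=0$, and by homogeneity we may take $\|x\|=1$. Let $S$ be the set of all triples

$$(A,B,D)=\big(\langle g,x\rangle,\ \|g\|^2,\ d_1(y,x)^2\big)$$

arising from such $x,y,g$. Only six vectors $x,y,\xi_i,\zeta_i$ are involved. They can be taken in $\mathbb R^6$, where they range over a closed bounded set. Hence $S$ is compact.

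Consider a convex combination $(A,B,D)$ of points of $S$, with weights $c_k$. Form the orthogonal sums $x=\bigoplus\sqrt{c_k}\,x_k$ and $y=\bigoplus\sqrt{c_k}\,y_k$, and likewise for $\xi_i,\zeta_i$. Membership in the sets $\mathcal G_i$ is preserved. By Minkowski's inequality,

$$\sum c_kd_1(y_k,x_k)^2\le d_1(y,x)^2,\qquad\sum c_kd_2(x_k,y_k)^2\le d_2(x,y)^2 .$$

The second bound and the Cauchy–Schwarz inequality show that $(x,y)$ is 2-admissible. By (C), $(y,x)$ is not 1-admissible, so $A>d_1(y,x)\sqrt B\ge\sqrt{BD}$.

Thus the compact convex hull of $S$ misses the closed convex cone $\{B\ge0,\ D\ge0,\ A\le\sqrt{BD}\}$. Some functional $\ell=l_0A-l_1B-l_2D$ is therefore nonpositive on this cone and has a positive minimum on $S$. Testing $(0,1,0)$ and $(0,0,1)$ gives $l_1,l_2\ge0$. Positivity on $S$ then gives $l_0>0$, and we normalize $l_0=2$. Testing $(s,s^2,1)$ for $s\ge0$ gives $l_1l_2\ge1$. With $\beta=l_1$, we have on $S$

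$$1-2\beta A+\beta^2B+D\le1-\beta\min_S\ell ,$$

which proves (10). Finally, the choice $y=0$, $g=x\neq0$ gives $(1-\beta)^2<1$. $\square$

Estimate (10) will produce a contraction for the step $\beta$, whereas the scheme of [11] uses the step $1$. The following lemma bridges this gap. Its proof borrows from stability theory the integration of a delayed monotonicity inequality (Zames and Falb [18]), a continuation argument (cf. Megretski and Rantzer [7]), and the passage from square integrability to exponential decay (Datko [3]).

LEMMA 2.4. *Let $G:K\to H$, and let $C(x)\subset K$ be nonempty, closed and convex for $x\in K$. Suppose that $0<\beta\le2$, $0<\omega<1$, and for all $x,x'\in K$*

$$\|x-x'-\beta(Gx-Gx')\|^2+\delta(C(x),C(x'))^2\le(1-\omega)\|x-x'\|^2.\tag{11}$$

*Then $F(x)=P_{C(x)}[x-Gx]$ has exactly one fixed point $x^*$. Moreover, there is $t_0\ge1$, depending only on $\beta$ and $\omega$, such that every solution of*

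$$\dot x=F(x)-x,\qquad x(0)\in K,\tag{12}$$

*satisfies $\|x(t_0)-x^*\|\le\frac12\|x(0)-x^*\|$.*

*Proof.* The fixed points of $F$ are the solutions of $-Gx\in N_{C(x)}(x)$. They are also the fixed points of $x\mapsto P_{C(x)}[x-\beta Gx]$, which is a contraction by Lemma 2.1(c). So $x^*$ exists and is unique. We translate it to $0$.

By (11), $G$ is $(2/\beta)$-Lipschitzian, and $F$ is Lipschitzian. Thus (12) has a unique solution on $[0,\infty)$. Indeed, the solution with $F\circ P_K$ in place of $F$ stays in $K$, because $x(t)=e^{-t}x(0)+\int_0^te^{s-t}F(P_Kx(s))\,ds$.

*Step 1.* We show that every exponentially decaying solution satisfies

$$\int_0^\infty\|x(t)\|^2dt\le M\|x(0)\|^2.\tag{13}$$

In this step, $M$ denotes constants depending only on $\omega$ and on a positive lower bound for $\beta$. The symbol $O$ denotes real numbers of modulus at most $M\|x(0)\|^2$. We write $(\cdot,\cdot)$ and $|\cdot|_2$ for the inner product and norm of $L^2(0,\infty)$.

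Put $w^*=-G0$ and, along the solution,

$$z=F(x),\qquad g=Gx-G0,\qquad w=x-g-z .$$

Then

$$w^*\in N_{C(0)}(0),\qquad w^*+w\in N_{C(x)}(z),\qquad z=x+\dot x,\qquad g=-w-\dot x .$$

Each of $z,g,w,\dot x$ is a Lipschitz function of $x$ vanishing at $0$. So these functions of $t$ are differentiable almost everywhere, and they and their derivatives are bounded by $M\|x(t)\|$. Also $\|x(t)\|\le M\|x(0)\|$ on $[0,2]$. Define

$$d(t)=\delta(C(x(t)),C(0)),\qquad D(t)=\big(\|\dot x\|^2-\|\dot x-\beta\dot g\|^2\big)^{1/2}.$$

By (11), $\limsup_{s\to t}\delta(C(x(s)),C(x(t)))/|s-t|\le D(t)$ almost everywhere. The triangle inequality for $\delta$ and Lemma 2.1(b) give, respectively,

$$\delta(C(x(r)),C(x(t)))\le\Big|\int_r^tD\Big|,\qquad\langle\dot w,\dot x+\ddot x\rangle\ge-D\|\dot w\|\ \text{ a.e.}\tag{14}$$

Let $\tau=\beta-1\in(-1,1]$ and fix $t\ge1$. Let $h$ be the support function of $C(x(t))$, and put $\varphi(r)=h(w^*+w(r))-h(w^*)$. By Lemma 2.1(a), the two suprema are attained at points $v(r)$ and $v^*$ with

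$$\|v(r)-z(r)\|\le\Big|\int_r^tD\Big|,\qquad\|v^*\|\le d(t).$$

We have $\varphi(r')-\varphi(r)\ge\langle w(r')-w(r),v(r)\rangle$ for all $r,r'$. Hence $\varphi$ is locally Lipschitzian, and $\varphi'(r)=\langle\dot w(r),v(r)\rangle$ almost everywhere. Furthermore,

$$\varphi(t)\le\langle w(t),z(t)\rangle,\qquad\varphi(t-\tau)\ge\langle w(t-\tau),v^*\rangle\ge-d(t)\|w(t-\tau)\|.$$

It follows that

$$\langle w(t),z(t)\rangle+d(t)\|w(t-\tau)\|\ge\int_0^\tau\langle\dot w,z\rangle(t-s)\,ds-\int_0^\tau\!\!\int_0^s\|\dot w(t-s)\|D(t-s')\,ds'\,ds .$$

The integrals are oriented. For either sign of $\tau$, the double integral is a nonnegative integral over a triangle of area $\tau^2/2$. Put

$$Q=|\dot w|_2|D|_2,\qquad J=-(\dot w,\dot x).$$

Integration over $t\ge1$ yields

$$(w,z)+|d|_2|w|_2\ge\tau(\dot w,z)-\tfrac12\tau^2Q+O .$$

Since $z=x+\dot x$ and $(\dot w,x)=-(w,\dot x)+O$, this becomes

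$$(w,x+\beta\dot x)+|d|_2|w|_2\ge-\tau J-\tfrac12\tau^2Q+O.\tag{15}$$

Now $x-\beta g=x+\beta\dot x+\beta w$ and $(x,\dot x)=O$. Using (11), (15) and $\beta^2|w|_2^2+|d|_2^2\ge2\beta|d|_2|w|_2$, we get

$$(1-\omega)|x|_2^2\ge|x-\beta g|_2^2+|d|_2^2\ge|x|_2^2+\beta R+O,\qquad R=\beta|\dot x|_2^2-2\tau J-\tau^2Q .$$

So (13) follows once we prove $R\ge O$.

We have $\dot g=-\dot w-\ddot x$ and $(\dot x,\ddot x)=O$. The definition of $D$ and (14) therefore give

$$|D|_2^2=2\beta J-\beta^2|\dot w+\ddot x|_2^2+O,\qquad(\dot w,\ddot x)\ge J-Q.\tag{16}$$

Suppose first that $\beta\le1$. By (16),

$$2\beta J\ge|D|_2^2+\beta^2|\dot w|_2^2+2\beta^2(\dot w,\ddot x)+O\ge2\beta Q+2\beta^2(J-Q)+O .$$

Hence $|\tau|(J-Q)\ge O$, and

$$R\ge2|\tau|(J-Q)+(2|\tau|-\tau^2)Q\ge O .$$

Suppose next that $1<\beta\le2$, and put $\Lambda=(\beta^2-1)/2=\tau+\tau^2/2$. By (16),

$$R\ge\beta|\dot x|_2^2-2\tau(\dot w,\ddot x)-2\Lambda Q,$$

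$$2Q\le\tfrac{3\beta}5|\dot w|_2^2+\tfrac5{3\beta}|D|_2^2=\tfrac{3\beta}5|\dot w|_2^2+\tfrac{10}3J-\tfrac{5\beta}3|\dot w+\ddot x|_2^2+O .$$

Consequently,

$$R\ge\beta|\dot x|_2^2+\tfrac{10}3\Lambda(\dot x,\dot w)+\Lambda\beta\Big[\tfrac{16}{15}|\dot w|_2^2+2k(\dot w,\ddot x)+\tfrac53|\ddot x|_2^2\Big]+O,$$

where $k=\frac53-\frac2{\beta(\beta+1)}\in[\frac23,\frac43]$. Let $W=\dot w+\frac{15}{16}k\ddot x$. Since $\frac{15}{16}k^2\le\frac53$, the bracket is at least $\frac{16}{15}|W|_2^2$. Also $(\dot x,\dot w)=(\dot x,W)+O$. Thus

$$R\ge\beta|\dot x|_2^2+\tfrac{10}3\Lambda(\dot x,W)+\tfrac{16}{15}\Lambda\beta|W|_2^2+O .$$

This quadratic form is nonnegative when $\Lambda/\beta^2\le48/125$, and $\beta\le2$ gives $\Lambda/\beta^2\le3/8<48/125$. So (13) holds in both cases.

*Step 2.* For $c$ between $\beta$ and $1$, replace $G$ by $G_c=G0+c(G-G0)$. Then (11) holds with $\beta/c$ in place of $\beta$, and $\beta/c$ lies between $1$ and $\beta$. The corresponding maps $F_c$ all fix $0$. The fields $F_c-I$ have a common Lipschitz constant $L$, and Step 1 applies to them with a common $M\ge1$.

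Call $c$ *stable* if every solution of $\dot x=F_c(x)-x$ decays exponentially. The value $c=\beta$ is stable, because $F_\beta$ is a contraction. Let $c$ be stable. Applying (13) from time $s\le t$, we get

$$\|x(t)\|^2\le\|x(s)\|^2+2L\int_s^t\|x\|^2\le(1+2LM)\|x(s)\|^2 .$$

Integration over $s\in[0,t]$ gives $t\|x(t)\|^2\le M(1+2LM)\|x(0)\|^2$. So $\|x(t_0)\|\le\frac14\|x(0)\|$ for $t_0=16M(1+2LM)$.

Let $\tilde x$ be the solution for a parameter $c'$ with the same initial point. Since $\|F_c(x)-F_{c'}(x)\|\le\frac2\beta|c-c'|\|x\|$, Gronwall's inequality gives

$$\|x(t_0)-\tilde x(t_0)\|\le\tfrac2\beta|c-c'|\,t_0e^{Lt_0}\|x(0)\|.$$

If $|c-c'|\le\beta e^{-Lt_0}/(8t_0)$, then $\|\tilde x(t_0)\|\le\frac12\|\tilde x(0)\|$ for every initial point, and $c'$ is stable. The permitted increment does not depend on $c$, so finitely many steps lead from $\beta$ to $1$. $\square$

## 3. Iterative Algorithms and Convergence

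We now apply these results to the scheme of Noor and Huang [11], written for two set-valued mappings.

ALGORITHM 3.1. Given $x_0,y_0\in K$ and $a_n,b_n\in[0,1]$, let

$$x_{n+1}=(1-a_n)x_n+a_nP_{K_1(y_n,x_n)}[y_n-\rho_1T_1(y_n,x_n)],$$

$$y_{n+1}=(1-b_n)x_{n+1}+b_nP_{K_2(x_{n+1},y_n)}[x_{n+1}-\rho_2T_2(x_{n+1},y_n)].$$

When $K_1=K_2\equiv K$, this is the method of [5].

THEOREM 3.1. *Let Assumption 2.1 hold, and let $\sum a_n=\infty$ and $b_n\to1$.*

(a) *If the constants satisfy* (C), *then (1)–(2) has exactly one solution $(x^*,y^*)$. There is $\bar a\in(0,1]$, depending only on the constants, such that the iterates of Algorithm 3.1 converge strongly to $(x^*,y^*)$ from every starting point, provided that $a_n\le\bar a$ for all large $n$. If also $\inf a_n>0$ and $b_n\equiv1$, the errors decay geometrically.*

(b) *If*

$$\varepsilon_1<1,\qquad\varepsilon_2<1,\qquad\theta_1\theta_2<(1-\varepsilon_1)(1-\varepsilon_2),\tag{17}$$

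*then* (C) *holds, and* (a) *is true with $\bar a=1$.*

In particular, under (C) the choice $a_n=1/(n+1)$, $b_n=1$ works without any knowledge of $\bar a$.

*Proof.* (a) By Lemma 2.3, $\varepsilon_2<1$. By (9), $F_2(x,\cdot)$ has a unique fixed point $Y(x)\in K$, and $Y$ is $\theta_2/(1-\varepsilon_2)$-Lipschitzian. Put

$$Gx=G_1(Y(x),x),\qquad C(x)=K_1(Y(x),x),\qquad F(x)=F_1(Y(x),x)=P_{C(x)}[x-Gx].$$

The solutions of (1)–(2) are exactly the pairs $(x,Y(x))$ with $F(x)=x$.

The vector $-G_2(x,Y(x))$ is normal to $K_2(x,Y(x))$ at $Y(x)$. By (5) and Lemma 2.1(b), the pair $(x-x',Y(x)-Y(x'))$ is 2-admissible for all $x,x'\in K$. Now (5) and (10) give (11). Lemma 2.4 shows that the solution exists and is unique.

Let $\Phi_t$ be the flow of (12), let $L$ be a Lipschitz constant of $F-I$, and put

$$\alpha=\frac{\ln2}{t_0},\qquad V(x)=\sup_{t\ge0}e^{\alpha t}\|\Phi_t(x)-x^*\|.$$

By Lemma 2.4, the supremum may be restricted to $[0,t_0]$. Hence $V$ is $2e^{Lt_0}$-Lipschitzian. Also,

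$$\|x-x^*\|\le V(x),\qquad V(\Phi_a(x))\le e^{-\alpha a}V(x).$$

Write $V_n=V(x_n)$ and $s_n=\|y_n-Y(x_n)\|$. By (9),

$$\|x_{n+1}-x_n-a_n(F(x_n)-x_n)\|\le\theta_1a_ns_n.\tag{18}$$

By (12), $\|\Phi_{a_n}(x_n)-x_n-a_n(F(x_n)-x_n)\|\le L^2e^La_n^2V_n$. Comparing $x_{n+1}$ with $\Phi_{a_n}(x_n)$, we obtain

$$V_{n+1}\le(1-\alpha a_n+Ma_n^2)V_n+Ma_ns_n,\tag{19}$$

where $M$ depends only on the constants. Next, by (9) and the definition of $Y$,

$$s_{n+1}\le(1-b_n)\|x_{n+1}-Y(x_{n+1})\|+\varepsilon_2\|y_n-Y(x_{n+1})\|.$$

By (18), $\|x_{n+1}-x_n\|\le a_n(LV_n+\theta_1s_n)$. Since $Y$ is Lipschitzian, we get, after enlarging $M$,

$$s_{n+1}\le\varepsilon_2s_n+M(a_n+1-b_n)(V_n+s_n)+(1-b_n)\|x^*-y^*\|.\tag{20}$$

Choose $\bar a\in(0,1]$ so that

$$M\bar a\le\frac\alpha2,\qquad2M\bar a\le\frac{1-\varepsilon_2}2,\qquad2M^2\bar a<\frac{\alpha(1-\varepsilon_2)}4 .$$

For large $n$, both $a_n$ and $1-b_n$ are at most $\bar a$. By (19) and (20), Lemma 2.2 applies with

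$$\alpha_1=\frac\alpha2,\quad\alpha_2=\frac{1-\varepsilon_2}2,\quad\pi_1=M,\quad\pi_2=2M\bar a,\quad e_n=(1-b_n)\|x^*-y^*\|.$$

Since $\|y_n-y^*\|\le s_n+\|Y(x_n)-Y(x^*)\|$, both convergence assertions follow.

(b) If $(y,x)$ is 1-admissible and $(x,y)$ is 2-admissible, then (8) gives

$$(1-\varepsilon_1)\|x\|\le\theta_1\|y\|,\qquad(1-\varepsilon_2)\|y\|\le\theta_2\|x\|.$$

By (17), $x=y=0$, so (C) holds. Now put $V_n=\|x_n-x^*\|$ and $s_n=\|y_n-y^*\|$. From (9),

$$V_{n+1}\le[1-(1-\varepsilon_1)a_n]V_n+\theta_1a_ns_n,$$

$$s_{n+1}\le\varepsilon_2s_n+(\theta_2+1-b_n)V_{n+1}+(1-b_n)\|x^*-y^*\|.$$

Lemma 2.2 applies with $\alpha_i=1-\varepsilon_i$, $\pi_1=\theta_1$, and $\pi_2$ slightly larger than $\theta_2$. $\square$

We turn to the converse. Scaled rotations and rank-one translations were used by Wachsmuth [16] to prove sharpness for a single inequality. We also need two classical results.

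- A Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant (the Kirszbraun–Valentine theorem [14]).
- A real square matrix $Z$ has a nonpositive principal minor if and only if some $z\ne0$ satisfies $z_i(Zz)_i\le0$ for all $i$ (Fiedler and Pták [4]).

THEOREM 3.2. *Let $\dim H\ge4$ and $K=H$, and suppose that the constants violate* (C). *Among the systems satisfying Assumption 2.1 with these constants there are:*

(a) *one with at least two solutions, in which $K_1=K_2$ if $\nu_1=\nu_2$ and $\kappa_1=\kappa_2$;*

(b) *one with no solution.*

*Proof.* Regard $\mathbb R^3$ as a subspace of $H$, and let $(x,y)\ne(0,0)$ violate (C). Put $(u_1,v_1)=(y,x)$ and $(u_2,v_2)=(x,y)$. Choose $g_i=v_i-u_i+\rho_i(\xi_i+\zeta_i)$ and $p_i=v_i-m_i-m_i'$ in $\mathbb R^3$ as in (7) and Remark 2.1.

Adding to $\xi_i$ a vector of $\mathbb R^3$ orthogonal to $u_i$ and $p_i$, we may assume $\|\xi_i\|=\mu_i\|u_i\|$. Let $A_i$ be $\mu_i$ times a plane rotation, the rotation fixing the orthogonal complement of its plane, with $A_iu_i=\xi_i$. If $u_i=0$, take $A_i=\mu_iI$. For all $u\in H$,

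$$\|A_iu\|=\mu_i\|u\|,\qquad\langle A_iu,u\rangle\ge\sigma_i\|u\|^2\ge-\gamma_i\|A_iu\|^2+r_i\|u\|^2 .$$

Let $B_i$ be linear, of norm at most $\lambda_i$, with $B_iv_i=\zeta_i$. We use data of the form

$$T_i(u,v)=A_iu+B_iv+f_i,\qquad K_i(u,v)=M_i(u)+M_i'(v)+C_i,$$

where $M_i$ is $\nu_i$-Lipschitzian, $M_i'$ is $\kappa_i$-Lipschitzian, and $C_i$ is nonempty, closed and convex. These satisfy Assumption 2.1. Indeed, $P_{m+C}w=w-(I-P_C)(w-m)$ and $I-P_C$ is nonexpansive, so $\delta(m+C,m'+C)\le\|m-m'\|$, as in [10].

(a) Take a unit vector $e\perp\mathbb R^3$ and a large $R>0$. Put $\bar v_1=\bar u_2=Re$ and $\bar v_2=\bar u_1=-Re$, and let

$$C_1=C_2=C=\operatorname{conv}\{\bar v_1,\ \bar v_1+p_1,\ \bar v_2,\ \bar v_2+p_2\}.$$

By the extension theorem, choose $M_i,M_i'$ with

$$M_i(\bar u_i)=0,\quad M_i(\bar u_i+u_i)=m_i,\quad M_i'(\bar v_i)=0,\quad M_i'(\bar v_i+v_i)=m_i'.$$

The points prescribed for $M_1$ are at distance at least $2R$ from those for $M_2$, and likewise for $M_1',M_2'$. Also, $m_i=0$ if $\nu_i=0$, and $m_i'=0$ if $\kappa_i=0$. So if $\nu_1=\nu_2$ and $\kappa_1=\kappa_2$, we can take $M_1=M_2$ and $M_1'=M_2'$ for large $R$.

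Choose $f_i$ so that $G_i(\bar u_i,\bar v_i)=-\bar v_i$. Since $\bar v_i\in N_C(\bar v_i)$, the pair $(Re,-Re)$ solves (1)–(2). The pair $(Re+x,-Re+y)$ is a solution if $\bar v_i-g_i\in N_C(\bar v_i+p_i)$ for $i=1,2$. It suffices to check that

$$\langle\bar v_i-g_i,\ c-\bar v_i-p_i\rangle\le0$$

at the four points $c$ generating $C$. The left side is $0$ at $c=\bar v_i+p_i$, and is $\langle g_i,p_i\rangle\le0$ at $c=\bar v_i$. At the other two points it is $-2R^2$ plus a number independent of $R$. So for large $R$ there are two solutions.

(b) Take $M_i,M_i'$ linear, of rank at most one, with $M_iu_i=m_i$ and $M_i'v_i=m_i'$. Define $\Pi$ on $H\times H$ by

$$\Pi(a,b)=(a-M_1b-M_1'a,\ \ b-M_2a-M_2'b).$$

The membership requirements of the system say that $\Pi(x^*,y^*)\in C_1\times C_2$. If $\Pi$ is not surjective, let $C_1\times C_2$ be a single point outside its range, and we are done. Otherwise $\Pi$ is invertible, being a finite-rank perturbation of the identity.

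Let $\Gamma$ be the linear part of $(a,b)\mapsto(G_1(b,a),G_2(a,b))$. Then $\Pi(x,y)=(p_1,p_2)\ne0$ and $\Gamma(x,y)=(g_1,g_2)$. Write $p_i=z_ih_i$ with $\|h_i\|=1$, and define a $2\times2$ matrix $Z$ by

$$(Zs)_i=\big\langle h_i,\ [\Gamma\Pi^{-1}(s_1h_1,s_2h_2)]_i\big\rangle,\qquad s\in\mathbb R^2 .$$

We have $z\ne0$ and $z_i(Zz)_i=\langle p_i,g_i\rangle\le0$. Since $Z$ and $Z^{\top}$ have the same principal minors, some $w\ne0$ satisfies $w_i(Z^{\top}w)_i\le0$ for $i=1,2$. Changing the signs of the $h_i$ conjugates $Z$ by a diagonal sign matrix. We may therefore assume $w\ge0$ and $Z^{\top}w\le0$ componentwise.

Take $C_i=[0,\infty)h_i$ and $f_i=-h_i/\rho_i$. A solution would satisfy $\Pi(x^*,y^*)=(s_1h_1,s_2h_2)$ with $s\ge0$. Testing (1) with $x^*+h_1$ and (2) with $y^*+h_2$ gives $(Zs)_i\ge1$. Then $0<w_1+w_2\le w^{\top}Zs\le0$, which is impossible. $\square$

Theorems 3.1 and 3.2 combine as follows.

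COROLLARY 3.1. *Let $\dim H\ge4$, fix the constants, and consider all systems in $H$ satisfying Assumption 2.1. The following are equivalent:*

1. *condition* (C) *holds;*
2. *every system has at least one solution;*
3. *every system has at most one solution;*
4. *every system has exactly one solution, and Algorithm 3.1 converges to it from every starting point whenever $a_n\to0$, $\sum a_n=\infty$ and $b_n\to1$.*

In two natural cases, (C) has a closed form.

THEOREM 3.3. *Let $\lambda_i=\kappa_i=0$ for $i=1,2$. Suppose that either*

(i) *$(\rho_1,\sigma_1,\mu_1,\nu_1)=(\rho_2,\sigma_2,\mu_2,\nu_2)$, or*

(ii) *$\sigma_i>0$ and $\rho_i=\sigma_i/\mu_i^2$ for $i=1,2$.*

*Then* (C) *holds if and only if $(q_1^2+\nu_1^2)(q_2^2+\nu_2^2)<1$.*

*Proof.* Sufficiency is contained in Theorem 3.1(b). Suppose $\theta_1\theta_2\ge1$.

Fix $i$ and a unit vector $u\in\mathbb R^3$. Choose $\xi$ with $\|\xi\|=\mu_i$ and $\langle\xi,u\rangle=\sigma_i$. Then $w=u-\rho_i\xi$ has norm $q_i$. If $m\perp w$ and $\|m\|=\nu_i$, then $\|w+m\|=\theta_i$. For $0\le s\le1$, put $v=s(w+m)$. The pair $(u,v)$ is $i$-admissible, because (7) holds with $g=v-w$ and $p=sw$:

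$$\|p-v\|=s\nu_i,\qquad\langle g,p\rangle=s(s-1)q_i^2\le0 .$$

In case (i), take $s=1/\theta_1$. Then $u$ and $v$ are unit vectors. By Remark 2.1, $(v,u)$ is admissible too, so (C) fails.

In case (ii), put $k_i=\sigma_i/\mu_i$, so that $q_i^2=1-k_i^2<1$. Decreasing $\nu_i$ shrinks the set of admissible pairs, so we may assume $\theta_1\theta_2=1$. By symmetry, let $\theta_1\le1\le\theta_2$, that is, $\nu_1\le k_1$ and $k_2\le\nu_2$.

Here $\langle w,u\rangle=q_i^2=\|w\|^2$. Thus $u-w$ is orthogonal to $w$ and has norm $k_i$. Consequently $\langle m,u\rangle$ can be given any value in $[-\nu_ik_i,\nu_ik_i]$. Choose the value $\nu_1^2$ for $i=1$ and $k_2^2$ for $i=2$, with $s=1$. The resulting admissible pairs have

$$(\|u\|,\|v\|,\langle u,v\rangle)=(1,\theta_1,\theta_1^2)\quad\text{and}\quad(1,\theta_2,1),$$

respectively. Multiplying the second pair by $\theta_1$ gives $(\theta_1,1,\theta_1^2)$. By Remark 2.1, the first pair in reverse order is 2-admissible. So (C) fails. $\square$

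In general, (C) is strictly weaker than (17), and the restriction on $a_n$ in Theorem 3.1(a) cannot be omitted.

EXAMPLE 3.1. Let $\gamma_i=\mu_i=1$, $r_i=2$, $\lambda_i=\kappa_i=0$, $\nu_i=\frac15$, $\rho_1=5$ and $\rho_2=\frac12$. Then $q_1=4$, $q_2=\frac12$ and $\theta_1\theta_2>2$. Since $\sigma_i=\mu_i=1$, we have $\mathcal G_1(y,x)=\{x+4y\}$ and $\mathcal G_2(x,y)=\{y-\frac12x\}$. The two admissibility conditions imply

$$\|x\|^2+4\langle x,y\rangle\le\tfrac15\|y\|(\|x\|+4\|y\|),\qquad\|y\|^2-\tfrac12\langle x,y\rangle\le\tfrac15\|x\|(\|y\|+\tfrac12\|x\|).$$

Adding eight times the second inequality to the first gives $\|x\|^2-9\|x\|\|y\|+36\|y\|^2\le0$. Hence $x=y=0$, and Theorem 3.1(a) applies to every system with these constants. Yet for $T_i(u,v)=u$, $K_i\equiv H$ and $a_n=b_n=1$, Algorithm 3.1 gives $y_{n+1}=-2y_n$.

REMARK 3.1. Conditions (5)–(8) of [11], with the misprint $\gamma_1$ in (7) there read as $\gamma_2$, say that $q_i+\nu<1$ for $i=1,2$. Since $\theta_i\le q_i+\nu$, Theorem 3.1(b) contains [11, Theorem 3.1], with the same relaxation parameters and without assuming that a solution exists.

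To measure the gain, take the data of [11] and the steps in Theorem 3.3(ii), which are the midpoints of the intervals allowed there. With $k_i=\sigma_i/\mu_i$, the exact range is

$$\nu^2<\tfrac12\Big(\sqrt{4+(k_1^2-k_2^2)^2}-2+k_1^2+k_2^2\Big),$$

while [11] requires $\nu<1-\max_i\sqrt{1-k_i^2}$. For $k_1=0.9$ and $k_2=0.1$, the bound on $\nu$ rises from about $0.005$ to about $0.698$. For $k_1=k_2$, the exact range is $\nu<\sigma_1/\mu_1$, which agrees with the threshold of [10,16] for one inequality.

REMARK 3.2. The necessity of (C) concerns the whole class of systems with given constants; a particular system may be uniquely solvable without it. Under the restriction $K_1=K_2$ of [11], we have shown that (C) is necessary for uniqueness, and hence for the conclusion of [11, Theorem 3.1]. Our example without solutions, however, may have $K_1\ne K_2$. We have not determined the largest possible $\bar a$ when (C) holds and (17) fails.

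## REFERENCES

[1] A. BENHADID, *A valuable remark on Lipschitz in the first variable definition and system of nonlinear variational inequalities*, Croatian Operational Research Review **13** (2022), 131–135.

[2] A. BENHADID AND M. BRAHIMI, *New results on system of variational inequalities and fixed point theorem*, Croatian Operational Research Review (2025), 45–51, doi:10.17535/crorr.2025.0004.

[3] R. DATKO, *Extending a theorem of A. M. Liapunov to Hilbert space*, Journal of Mathematical Analysis and Applications **32** (1970), 610–616.

[4] M. FIEDLER AND V. PTÁK, *On matrices with non-positive off-diagonal elements and positive principal minors*, Czechoslovak Mathematical Journal **12** (1962), 382–400.

[5] Z. HUANG AND M. A. NOOR, *An explicit projection method for a system of nonlinear variational inequalities with different $(\gamma,r)$-cocoercive mappings*, Applied Mathematics and Computation **190** (2007), 356–361.

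[6] M. JARDIM, C. SAGASTIZÁBAL AND M. SOLODOV, *Solving quasi-variational inequalities using the progressive decoupling of linkages*, arXiv:2608.27694 (2026).

[7] A. MEGRETSKI AND A. RANTZER, *System analysis via integral quadratic constraints*, IEEE Transactions on Automatic Control **42** (1997), 819–830.

[8] A. MEGRETSKI AND S. TREIL, *Power distribution inequalities in optimization and robustness of uncertain systems*, Journal of Mathematical Systems, Estimation, and Control **3** (1993), 301–319.

[9] N. MIJAJLOVIĆ, M. JAĆIMOVIĆ AND M. A. NOOR, *Gradient-type projection methods for quasi-variational inequalities*, Optimization Letters **13** (2019), 1885–1896.

[10] YU. NESTEROV AND L. SCRIMALI, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete and Continuous Dynamical Systems **31** (2011), 1383–1396.

[11] M. A. NOOR AND Z. HUANG, *An iterative scheme for a system of quasi variational inequalities*, Journal of Mathematical Inequalities **1** (2007), 31–38.

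[12] M. A. NOOR AND W. OETTLI, *On general nonlinear complementarity problems and quasi-equilibria*, Le Matematiche **49** (1994), 313–331.

[13] E. K. RYU, A. B. TAYLOR, C. BERGELING AND P. GISELSSON, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM Journal on Optimization **30** (2020), 2251–2271.

[14] F. A. VALENTINE, *A Lipschitz condition preserving extension for a vector function*, American Journal of Mathematics **67** (1945), 83–93.

[15] R. U. VERMA, *Generalized system for relaxed cocoercive variational inequalities and projection methods*, Journal of Optimization Theory and Applications **121** (2004), 203–210.

[16] G. WACHSMUTH, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, Calculus of Variations and Partial Differential Equations **59** (2020); arXiv:1909.02934.

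[17] Y. YAO, L. O. JOLAOSO AND Y. SHEHU, *Linear convergence results for inertial type projection algorithm for quasi-variational inequalities*, arXiv:2404.13912 (2024).

[18] G. ZAMES AND P. L. FALB, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM Journal on Control **6** (1968), 89–108.
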